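\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\inlinetitle}[1]{\smallskip\noindent\textbf{\emph{#1}.}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\hP}{\widehat{\mathcal{P}}}
\newcommand{\hR}{\widehat{\mathcal{R}}}
\newcommand{\hC}{\widehat{\mathcal{C}}}
\newcommand{\hg}{\widehat{g}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Node-level Anomaly Detection in Communication Networks Where Every Node May Be Faulty}
\author{Claude}
\date{Autonomous unpublished manuscript}
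\maketitle

\begin{abstract}
A change in the communication volume of a node can come from a fault or from the traffic. Node-level detectors decide between the two by relying on a stationary past or on other, healthy nodes. We prove that in a \emph{clique stream} neither is needed. In our model, $N$ nodes receive each message independently, with unknown probabilities that depend arbitrarily on the emitter. The traffic may change freely as long as it keeps its support, and every node may distort its reception probability by an unknown monotone response from a given family. We show that faults can be separated from traffic exactly when no two responses of the family meet, part, and meet again. In that case, if each emitter carries at least a fraction $1/K$ of the traffic, the response to each emitter is recovered at all but $O(\log K)$ nodes, however large $N$ is and however similar the emitters are. For packet loss we determine the minimax error and approach it in polynomial time. In contrast, the expected aggregated graph can be the same for a healthy network and for one in which every node drops half of its messages.
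\end{abstract}

\section{Introduction}

When a node of a communication network records fewer messages than usual, the operator needs to know whether the node has degraded or the traffic has moved. Le Bars and Kalogeratos \cite{lebars} proposed to answer this from the \emph{clique stream}, which keeps for each event the binary \emph{fingerprint} of the nodes that took part in it. They learn the probability that a node is involved in an event given the other nodes, and raise an alarm when its volume leaves the band predicted by this regression. Their guarantee is asymptotic in the length of the training stream. It assumes that the training and test distributions share their support and the conditional probability in question.

The second assumption makes the other nodes a trusted reference. It also cannot hold at all nodes at once unless nothing has changed, because a positive distribution is determined by its conditionals \cite{brook}. The difficulty shows in the data of \cite{lebars}: several nearby base stations are flagged together for two weeks, and it remains unclear whether the stations or the traffic had changed. The usual remedy is to suppose that most nodes are healthy. Aging, weather, interference and software updates, however, act on many nodes at once.

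In this work we show that a common support is enough, and that \emph{no node has to be healthy}. We use a non-parametric version of the simulation model of \cite{lebars}, with unknown emitters and no geometry. Our main result characterizes the families of faults that can be separated from traffic. For these families, the number of misdiagnosed nodes depends on the resolution of the support and not otherwise on the size of the network. For all other families, half of the nodes can be misdiagnosed by any method. The proof rests on one observation: if traffic can imitate a fault once, then it can imitate the fault repeatedly, and repetition eventually pushes a reception probability out of $[0,1]$.

We draw three further conclusions. First, the prediction intervals of \cite{lebars} have a finite-sample counterpart that needs neither invariant conditionals nor healthy neighbors. Second, for packet loss our error bound is minimax optimal, and it can be approached in polynomial time. Third, the cliques are essential, since expected co-occurrence counts of bounded order do not identify the faults.

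\section{Related Work}

A detector needs a reference against which a node is judged. The existing methods can be grouped by the reference they use:
\begin{itemize}
\item \emph{The past}: Counting processes \cite{heard} and scan statistics \cite{priebe} compare the aggregated graph with its earlier values. Conditional tests \cite{lebars,kulinski} do so for the law of one node given the others.
\item \emph{Healthy nodes}: Low-rank plus sparse decompositions \cite{mardani} allow the traffic to vary when anomalies are sparse. Confounder adjustment uses negative controls or sparse effects \cite{wang}, and psychometrics uses anchor items or other identifying constraints \cite{wallin}.
\item \emph{Known structure}: All nodes may be affected when the signal subspace \cite{balzano} or the multicast tree \cite{caceres} is known, or when the training data carry class labels \cite{zhang}.
\end{itemize}
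We use an unlabeled training stream, but only through its support.

The closest idea is gamut mapping in color constancy \cite{forsyth}, which infers the gains of three color channels by mapping the set of observed colors into a reference set. Support alignment \cite{tong} pursues a similar aim in domain adaptation. In both, the points to be matched are observed. Here a node reveals one bit per event, and the set to be matched is not even identifiable. To our knowledge, no earlier work characterizes the recoverable faults in this setting, or bounds the number of misdiagnosed nodes.

We borrow several tools. Our coherent groups are the resilient sets of \cite{scv}, and our capped hulls are the zonoid regions of \cite{km}. The chains in Lemma~\ref{lem:rigid} are pseudo-orbits in the sense of hyperbolic dynamics \cite{bowen}. Sec.~\ref{sec:efficient} uses list-decodable mean estimation \cite{kss,dhpt}, and the scale equivariance of the Nash bargaining solution \cite{nash}, known in networking as proportional fairness \cite{kelly}.

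\section{Model Description and Methodology}

\subsection{The model}

The network has $N$ nodes, and $x^{(j)}$ is the entry of a vector $x$ at node $j$. We write $\|\cdot\|$ for the Euclidean norm, $d_H$ for the associated Hausdorff distance, $\circ$ for the entrywise product and $\one$ for the all-ones vector. The letters $c$ and $C$ denote positive absolute constants, unless a dependence is indicated. We fix a closed interval $J\subseteq[0,1]$.

\begin{definition}
(Profile): The profile of an event is the vector $p\in J^N$ of the probabilities with which the nodes, when healthy, take part in it.
\end{definition}

A profile summarizes all that matters about the emitter, such as its location, power and surroundings. Profiles are never observed.

\begin{definition}
(Response): A fault family $\G$ is a set of non-decreasing $L$-Lipschitz maps $J\to[0,1]$, with $L\ge1$, that contains the identity and is closed under uniform limits. A node $j$ with response $g_j\in\G$ takes part in an event of profile $p$ with probability $g_j(p^{(j)})$. We write $g(p)$ for the vector of these probabilities.
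\end{definition}

The training stream has fingerprints $X_1,\ldots,X_{n_0}\in\{0,1\}^N$ and profiles $p_1,\ldots,p_{n_0}$, which form a set $\cP$. The test stream has fingerprints $Y_1,\ldots,Y_{n_t}$ and profiles $q_1,\ldots,q_{n_t}$, which form a set $\cQ$.

\begin{assumption}\label{as:indep}
The profiles and the responses $g\in\G^N$ are arbitrary and fixed. All observed bits are independent, with $\E X_i=p_i$ and $\E Y_i=g(q_i)$.
\end{assumption}

\begin{assumption}\label{as:support}
The streams have a common support at a known resolution $(r,K)$, with $K\ge3$. That is, for every $p\in\cP\cup\cQ$, at least a fraction $1/K$ of the events of each stream have their profile within distance $r$ of $p$.
\end{assumption}

The frequencies and the order of the profiles are otherwise free, and random traffic is covered by conditioning on the profiles. Some condition of this kind is needed. If the training stream contains the profiles $p$ and $p/2$, and the test stream only shows $p/2$, then either the first emitter has stopped, or the second has stopped and all nodes lose half of their messages.

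The goal is to estimate $g$. Whether this is possible depends on how the responses intersect.

\begin{definition}\label{def:bump}
(Bump and persistent gap): The family $\G$ has a bump if there are $f,h\in\G$ and points $a<x<a'$ of $J$ with
\[
f(a)=h(a),\qquad f(x)\ne h(x),\qquad f(a')=h(a').
\]
The persistent gap of $f,h\in\G$ at $x$ is
\[
e_{f,h}(x)=\max\Big\{\min_{y\le x}|f-h|(y),\ \min_{y\ge x}|f-h|(y)\Big\},
\]
where $y$ ranges over $J$. The family is $\kappa$-regular if $|f(x)-h(x)|\le\kappa\,e_{f,h}(x)$ for all $f,h\in\G$ and $x\in J$.
\end{definition}

A regular family has no bump. Here are the main examples.
\begin{itemize}
\item \emph{Packet loss}: $x\mapsto\theta x$ on $J=[0,1]$, with $\theta\in[0,1]$. Allowing also spurious receptions gives $x\mapsto a+\theta x$ with $0\le a\le1-\theta$. The difference of two such maps is affine, so its absolute value does not decrease in one of the two directions from $x$. Hence $\kappa=L=1$.
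\item \emph{Reduced visibility}: In the simulations of \cite{lebars}, a node at distance $D$ receives with probability $e^{-D/\sigma}$, and a fault decreases $\sigma$. This is the response $x\mapsto x^\gamma$. For $1\le\gamma\le L$ and $J=[0,\bar p]$ with $\bar p<1$, the family is regular with $1/\kappa=\bar p^{\,L}\log(1/\bar p)$. Indeed, $x^\gamma-x^{\gamma'}=\int_\gamma^{\gamma'}f_s(x)\,ds$, where $f_s(x)=x^s\log(1/x)$ is unimodal and at most $1$. Thus $f_s(y)\ge f_s(x)f_s(\bar p)$ for $x\le y\le\bar p$.
\item \emph{Shifts of the log-odds} on $J=[0,1]$ all fix $0$ and $1$, so this family has a bump.
\end{itemize}

\subsection{Methodology}\label{sec:method}

We estimate the set of mean vectors of each stream, discard their frequencies, and match the two sets. Put $\rho=Lr$. For a stream $Z_1,\ldots,Z_n$ and a group $I$ of its events, let $\bar Z_I$ be the average fingerprint over $I$.

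\begin{definition}
(Coherent group): A group $I$ is coherent if $|I|\ge n/K$, and $\|\bar Z_{I'}-\bar Z_I\|\le10\rho$ for all $I'\subseteq I$ with $|I'|\ge|I|/K$.
\end{definition}

The \textbf{\emph{matching method}} has three steps:
\begin{itemize}
\item let $\hP$ be the set of averages of the coherent training groups, clipped to $J^N$;
\item let $\hR$ be the set of averages of the coherent test groups;
\item output $\hg\in\arg\min_{h\in\G^N}d_H\big(h(\hP),\hR\big)$.
\end{itemize}
The minimum exists because $\G$ is compact. If either set is empty, we output the identity. The anomaly score of node $j$ is the deviation of $\hg_j$ from the identity. For packet loss it is $1-\widehat\theta_j$, the estimated share of its messages that the node drops. This method is an exhaustive search, and efficient ones are given in Sec.~\ref{sec:efficient}.

\subsection{Separating faults from traffic}

\begin{theorem}\label{thm:main}
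Let Assumptions~\ref{as:indep} and~\ref{as:support} hold, let $\delta\in(0,1)$, and suppose that
\begin{equation}\label{eq:r}
r^2\ge\max\Big\{\log K,\ \frac{K^2\,(N+\log(1/\delta))}{\min(n_0,n_t)}\Big\}.
\end{equation}
With probability at least $1-\delta$, the following holds for all $p\in\cP$.

\noindent\textup{(a)} If $\G$ has no bump, then for every $\varepsilon>0$,
\begin{equation}
\Big|\big\{j:\ |\hg_j(p^{(j)})-g_j(p^{(j)})|\ge\varepsilon\big\}\Big|\le C_{\G,\varepsilon}\;r^2 .
\end{equation}

\noindent\textup{(b)} If $\G$ is $\kappa$-regular, then
\begin{equation}\label{eq:rate}
\|\hg(p)-g(p)\|^2\le C\kappa^2L^4\;r^2\log\Big(2+\frac N{r^2}\Big).
\end{equation}
\end{theorem}

\begin{proof}[Proof sketch]
The coherent groups locate both sets to within $O(r)$, so $g(\cP)$ and $\hg(\cP)$ are $O(r)$-close. From any profile we can therefore build a chain of profiles with $\hg(x_s)\approx g(x_{s-1})$, and another with $g$ and $\hg$ exchanged. At a node with persistent gap $e$, one of the chains drifts by at least $e$ per step. The approximation errors must cancel this drift within about $1/e$ steps, or the chain would leave $[0,1]$. At each step all nodes share one budget $O(r^2)$ of squared error, so few of them can have a large gap. Full proofs of all results are in the Appendix.
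\end{proof}

\inlinetitle{Remarks on Theorem~\ref{thm:main}}
The left side of \eqref{eq:rate} is a sum over all $N$ nodes. Nothing is assumed about the number, the position or the severity of the faults, nor about the distances between the profiles.

Assumption~\ref{as:support} remains true when $r$ increases, so \eqref{eq:r} only says which $r$ to use. Suppose that both streams have the same emitters, each with frequency at least $1/K$. Streams of order $K^2N$ events then allow $r^2=\log K$, and (a) leaves $O(\log K)$ misdiagnosed nodes.

A continuum of emitters is covered too. Let the devices lie in the unit square, and let each reception probability be any $O(1)$-Lipschitz function of the location. Suppose that each cell of a grid of mesh about $N^{-1/2}$ emits a fraction $\Omega(1/N)$ of each stream. We can then take $K=O(N)$ and $r^2=O(\log N)$. With order $N^3$ events, the mean squared error per node is $O(N^{-1}\log^2N)$ for a regular family.

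Finally, the theorem cannot be obtained node by node. If the range of $p^{(j)}$ and of its image were known, their endpoints would determine $g_j$ on that range. But a uniform mixture of the $2N$ profiles obtained from $\one/2$ by setting one entry to $0$ or $1$ has the same fingerprint law as the single profile $\one/2$. The range can thus be unidentifiable at every node simultaneously.

\subsection{Prediction intervals without invariance}

Once the network is calibrated, each node can be tested against the others as in \cite{lebars}. We write $y^{(-j)}$ for a fingerprint with node $j$ removed.

\begin{corollary}\label{cor:band}
In the setting of Theorem~\ref{thm:main}\textup{(b)}, suppose that $|g_j(x)-g_j(y)|\ge|x-y|/L$ for all $j,x,y$. There are predictors $\widehat\eta_j$, each computed without the test reports of node $j$, with the following property. Let $Y'_1,\ldots,Y'_m$ be further events under the same responses, with arbitrary profiles $z_1,\ldots,z_m$ within distance $r$ of $\cP$. With probability at least $1-5\delta$,
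\begin{equation}\label{eq:band}
\frac1m\sum_{i=1}^m\sum_{j=1}^N\Big(\widehat\eta_j\big(Y_i'^{(-j)}\big)-z_i^{(j)}\Big)^2\le B,
\end{equation}
where $B=C_{\kappa,L}\big(r^2\log(2+N/r^2)+\log(1/\delta)\big)$.
\end{corollary}

\inlinetitle{Remark}
By Jensen's inequality, the predicted volume $\widehat\mu_j=\sum_i\widehat\eta_j(Y_i'^{(-j)})$ is within $m\varepsilon$ of the healthy expected volume $\sum_iz_i^{(j)}$ at all but $B/\varepsilon^2$ nodes. By Hoeffding's inequality \cite{hoeffding}, the volume of a healthy node is within $\sqrt{m\log(2/\delta)/2}$ of its expectation with probability at least $1-\delta$. Adding the two widths gives a band around $\widehat\mu_j$. Whether $j$ is an exception does not depend on what $j$ reports after training. The band therefore also applies to an isolated fault of any kind at $j$, inside $\G$ or not.

\section{Limits of Detection}

\subsection{Optimality}

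Both the condition on $\G$ and the rate in Theorem~\ref{thm:main} are the right ones.

\begin{theorem}\label{thm:lower}
Let $r\ge1$ and $K\ge6\sqrt N$. In each case below, for every estimator $\hg$ there are arbitrarily long streams satisfying Assumptions~\ref{as:indep} and~\ref{as:support}, and a profile $p\in\cP$, for which the stated event has probability at least $1/2$.

\noindent\textup{(a)} If $\G$ has a bump, then $|\hg_j(p^{(j)})-g_j(p^{(j)})|\ge\varepsilon$ at $N/2$ nodes or more, where $\varepsilon>0$ depends only on $\G$.

\noindent\textup{(b)} For packet loss, if $r^2\le N/8$, then
\[
\|\hg(p)-g(p)\|^2\ge c\,r^2\log(N/r^2).
\]
\end{theorem}

\inlinetitle{Remarks on Theorem~\ref{thm:lower}}
Take $K$ polynomial in $N$ and $r^2=\log K$. The two theorems then give a dichotomy. For every small fixed $\varepsilon$, the number of misdiagnosed nodes is $O(\log N)$ if $\G$ has no bump, and can be $N/2$ otherwise. For packet loss, the minimax squared error is $\Theta(r^2\log(N/r^2))$ wherever both theorems apply.

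The floor $\log K$ in \eqref{eq:r} is needed even for identical supports. Let $k=\lfloor\log_4(K/2)\rfloor\le N$, and draw the training profiles uniformly from $\{0,1\}^k\times\{0\}^{N-k}$. The same traffic with $\theta=\one/2$ has the same fingerprint law as a healthy network whose $k$ profile entries are independent Bernoulli$(1/4)$ variables. In both cases Assumption~\ref{as:support} holds with $r=0$, with probability tending to one as the streams grow. Order $\log K$ errors are thus unavoidable.

\subsection{The aggregated representation}

The aggregated graph records, for each pair of nodes, the number of events they share. More generally, the \emph{counts of order $m$} record this number for every set of at most $m$ nodes. The next result supports the central choice made in \cite{lebars}.

\begin{theorem}\label{thm:agg}
For all $N$ and $m\ge1$ there are a training stream and two test streams, each satisfying Assumption~\ref{as:support} with $r=0$ and $K=36^m$, such that:
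\begin{itemize}
\item all nodes are healthy in the first test stream;
\item all nodes have packet loss with $\theta_j=1/2$ in the second;
\item the two test streams have the same length and the same expected counts of order $m$.
\end{itemize}
\end{theorem}

The example contains the profile $\one$. On long streams, the matching method therefore finds the loss rates of all but $O(m)$ nodes to any fixed accuracy.

\section{Efficient Detection of Packet Loss}\label{sec:efficient}

We now take $g(p)=\theta\circ p$. Such maps commute with convex combinations, which leads to convex programs.

\begin{definition}
(Capped hull): For a stream $Z_1,\ldots,Z_n$, let $W$ be the set of probability vectors $w$ with $w_i\le1/\lceil n/K\rceil$ for all $i$. The capped hull of the stream is $\{\sum_iw_iZ_i: w\in W\}$.
\end{definition}

\subsection{Approaching the minimax rate}

\begin{theorem}\label{thm:poly}
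For every fixed $\varepsilon>0$ there are a constant $C_\varepsilon$ and a polynomial-time algorithm with the following property. Let Assumptions~\ref{as:indep} and~\ref{as:support} hold with $r^2\ge\log K$ and $\min(n_0,n_t)\ge(NK)^{C_\varepsilon}$. Let $\theta\in[1/\Gamma,1]^N$ for a known $\Gamma$. With probability at least $0.9$, the output $\widehat\theta$ satisfies, for all $p\in\cP$,
\[
\|(\widehat\theta-\theta)\circ p\|^2\le C_\varepsilon\,\Gamma^2K^{\varepsilon}\,r^2\log(2+N).
\]
\end{theorem}

\begin{proof}[Proof sketch]
Mapping the training profiles into the test hull is a convex constraint on a vector $a$, and it prevents $a$ from exceeding $\theta$ by much. Mapping the test means into the training hull does the same for a vector $b$ and $1/\theta$. The constraints $a_jb_j\ge1$ are convex as well, and they give the other direction.
\end{proof}

\subsection{A volume that does not depend on the traffic}

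The next statistic converges more slowly, but it is much simpler and is computed from each stream on its own. Fix $\tau\in(0,1)$, and let $\widehat y$ maximize $\sum_j\log(y^{(j)}+\tau)$ over the capped hull. We call $\widehat v_j=\widehat y^{(j)}+\tau$ the \emph{fair volume} of node $j$.

Let $\cZ\subseteq[0,1]^N$ be a compact set of possible profiles, in which every node has a positive entry somewhere. Let $v^*$ maximize $\sum_j\log v_j$ over the convex hull of $\cZ$. This vector does not depend on the traffic.

\begin{theorem}\label{thm:fair}
Consider a stream of $n$ events as in Assumption~\ref{as:indep}, with profiles $q_i\in\cZ$ and $\theta\in(0,1]^N$. Put $\lambda=\min_j\theta_jv_j^*$, suppose that $N\lambda\ge\log K$, and let
\[
\Delta=\min_{w\in W}\frac1N\sum_{j}\Big(1-\frac{\sum_iw_iq_i^{(j)}}{v_j^*}\Big)_+ .
\]
Then
\begin{multline*}
\E\,\frac1N\sum_j\Big(\sqrt{\frac{\widehat v_j}{\theta_jv_j^*}}-1\Big)^2\\
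\le2\sqrt{\frac{\log K}{N\lambda}}+\frac\tau\lambda+\Big(\Delta+\sqrt{\frac K{n\lambda}}\Big)\log\frac1\tau .
\end{multline*}
\end{theorem}

\inlinetitle{Remarks on Theorem~\ref{thm:fair}}
The ratio of the fair volumes in the test and training streams estimates $\theta_j$. The product $N\lambda$ acts as a clique size, so the bound is meaningful in sparse networks. The shortfall $\Delta$ vanishes as soon as the stream contains enough of the emitters that make up $v^*$, while the others may appear or disappear. Under Assumption~\ref{as:support} with $\cZ=\cP\cup\cQ$, some $w\in W$ reproduces $v^*$ to within $r$, so that $\Delta\le r/(\lambda\sqrt N)$.

\section{Conclusions}

We have shown that a network can be diagnosed from its clique stream when the traffic changes and no node can be trusted. Under a common support, the only obstruction is a bump in the fault family. For packet loss we found the minimax error, gave efficient methods, and showed that expected aggregated counts do not suffice.

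The study is theoretical. The constants are large, and the bounds are informative only when messages reach many more than $\log K$ nodes. We have not optimized the required length of the streams. Efficient methods for general regular families remain open, as does the diagnosis of many simultaneous faults that depend on the direction of the emitter.

\section*{Appendix}

\subsection{Two lemmas}

\begin{lemma}\label{lem:rigid}
Let $\mathcal A\subseteq J^N$. Let the maps $h_j:J\to[0,1]$ be non-decreasing and the maps $f_j:J\to\mathbb R$ be arbitrary. Suppose that every point of $f(\mathcal A)$ is within distance $d$ of some point of $h(\mathcal A)$. Fix $p\in\mathcal A$, an integer $T\ge1$, a set $S$ of nodes, and numbers $e_j>2/T$. Suppose that each $j\in S$ satisfies one of
\begin{itemize}
\item[\textup{(i)}] $f_j(y)-h_j(y)\ge e_j$ for all $y\ge p^{(j)}$;
\item[\textup{(ii)}] $f_j(y)-h_j(y)\le-e_j$ for all $y\le p^{(j)}$.
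\end{itemize}
Then $\sum_{j\in S}e_j^2\le4d^2(1+\log T)$.
\end{lemma}

\begin{proof}
Put $x_0=p$, and choose $x_1,\ldots,x_T\in\mathcal A$ successively so that
\[
h(x_s)=f(x_{s-1})+\xi_s,\qquad\|\xi_s\|\le d .
\]
Fix $j\in S$, and omit the index $j$ for the moment. For $k\le T$,
\begin{equation}\label{eq:drift}
h(x_k)-h(x_0)=\sum_{s=1}^k(f-h)(x_{s-1})+\sum_{s=1}^k\xi_s .
\end{equation}
Suppose that $|\sum_{s\le k}\xi_s|\le ke/2$ for all $k\le T$, and consider case (i). If $x_0,\ldots,x_{k-1}\ge x_0$, then \eqref{eq:drift} is at least $ke/2>0$, and so $x_k>x_0$ by monotonicity of $h$. By induction, $h(x_T)-h(x_0)\ge Te/2>1$, which is impossible. Case (ii) is the same with the inequalities reversed.

Hence, for some $k\le T$ depending on $j$,
\[
\frac{e_j^2}4\le\Big(\frac1k\sum_{s\le k}\xi_s^{(j)}\Big)^2\le\frac1k\sum_{s\le k}(\xi_s^{(j)})^2\le\sum_{s\le T}\frac{(\xi_s^{(j)})^2}s .
\]
The chain is the same for all nodes, so the right side sums over $j$ to at most $d^2\sum_{s\le T}1/s$.
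\end{proof}

\begin{lemma}\label{lem:sets}
Under the hypotheses of Theorem~\ref{thm:main}, let $Z_1,\ldots,Z_n$ be either stream, and put $a_i=\E Z_i$. With probability at least $1-\delta/2$,
\begin{equation}\label{eq:noise}
\|\bar Z_I-\bar a_I\|\le4r\quad\text{for all $I$ with }|I|\ge n/K^2 .
\end{equation}
When \eqref{eq:noise} holds, the averages of the coherent groups form a set within Hausdorff distance $16\rho$ of $\{a_1,\ldots,a_n\}$.
\end{lemma}

\begin{proof}
For $|I|=s$ and a unit vector $v$, Hoeffding's inequality gives $\Prob(\langle v,\bar Z_I-\bar a_I\rangle>2r)\le e^{-8sr^2}$. The unit sphere has a $1/2$-net of size at most $5^N$, and the norm of a vector is at most twice its largest inner product with the net. For $s\ge n/K^2$ there are at most $(eK^2)^s\le e^{3sr^2}$ groups of size $s$. By \eqref{eq:r}, the probability that \eqref{eq:noise} fails is at most
\[
5^N\sum_{s\ge n/K^2}e^{-5sr^2}\le2\cdot5^Ne^{-5N}\delta^5\le\delta/2 .
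\]

By Assumption~\ref{as:support} and the Lipschitz property, the group $I_i=\{k:\|a_k-a_i\|\le\rho\}$ has at least $n/K$ events. By \eqref{eq:noise}, each of its subgroups of size at least $|I_i|/K$ has its average within $5\rho$ of $a_i$. So $I_i$ is coherent, and $\|\bar Z_{I_i}-a_i\|\le5\rho$.

Conversely, choose a maximal set of vectors $a_i$ at pairwise distances larger than $2\rho$, and call them \emph{centers}. Their groups $I_i$ are disjoint, so there are at most $K$ centers. Every $a_k$ is within $2\rho$ of a center. A coherent group $I$ thus has a subgroup of size at least $|I|/K$ whose mean vectors are all within $2\rho$ of one center $a$. It follows that $\|\bar Z_I-a\|\le10\rho+4r+2\rho\le16\rho$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Assume \eqref{eq:noise} for both streams. Clipping does not increase distances to points of $J^N$, and $d_H(g(\cQ),g(\cP))\le\rho$. Lemma~\ref{lem:sets} therefore gives
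\[
d_H(\hP,\cP)\le16\rho,\qquad d_H(\hR,g(\cP))\le17\rho .
\]
For every $h\in\G^N$, the distances $d_H(h(\hP),\hR)$ and $d_H(h(\cP),g(\cP))$ then differ by at most $33L\rho$. Using this for $h=g$ and for the minimizer $h=\hg$, we obtain
\[
d_H(\hg(\cP),g(\cP))\le d:=66L^2r .
\]

Fix $p\in\cP$, and let $e_j=e_{g_j,\hg_j}(p^{(j)})$. If $e_j>0$, then $|g_j-\hg_j|\ge e_j$ on one side of $p^{(j)}$, and by continuity the sign of $g_j-\hg_j$ is constant there. The four combinations of side and sign are cases (i) and (ii) of Lemma~\ref{lem:rigid} for $(f,h)=(g,\hg)$ and for $(f,h)=(\hg,g)$. Hence, for every integer $T\ge1$,
\begin{equation}\label{eq:gaps}
\sum_{j:\,e_j>2/T}e_j^2\le8d^2(1+\log T).
\end{equation}

(a) By the Arzel\`a--Ascoli theorem, the triples $(f,h,x)\in\G^2\times J$ with $|f(x)-h(x)|\ge\varepsilon$ form a compact set. The function $e_{f,h}(x)$ is continuous on this set, and a zero would be a bump. It is thus at least some $e_*>0$ that depends only on $\G$ and $\varepsilon$. With $T=\lfloor2/e_*\rfloor+1$, inequality \eqref{eq:gaps} bounds the number of nodes in question by $8d^2(1+\log T)/e_*^2$.

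(b) Take $T=\lceil\sqrt N/r\rceil$. The nodes left out of \eqref{eq:gaps} contribute at most $4N/T^2\le4r^2$ to $\sum_je_j^2$. By regularity, $\|\hg(p)-g(p)\|^2\le\kappa^2\sum_je_j^2$, which gives \eqref{eq:rate}. \qed

\subsection{Proof of Corollary~\ref{cor:band}}

Constants here may depend on $\kappa$ and $L$. Put $R^2=r^2\log(2+N/r^2)$, and assume \eqref{eq:noise} for both streams.

Let $c_1,c_2,\ldots$ be a maximal subset of $\hP$ with pairwise distances larger than $34\rho$. These points are within $16\rho$ of training profiles that are more than $2\rho$ apart, so there are at most $K$ of them. Each $z_i$ is within $51\rho$ of one of them.

Draw a uniformly random set $A$ of nodes, and let $\|\cdot\|_A$ be the norm restricted to $A$. Apply the matching method to the nodes of $A$ alone, and call the result $\hg$. For $j\notin A$, define
\[
\widehat\eta_j(y^{(-j)})=c_{\widehat k}^{(j)},\qquad\widehat k=\arg\min_k\|y-\hg(c_k)\|_A .
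\]
For $j\in A$, do the same with the complement of $A$.

Assumption~\ref{as:support} and \eqref{eq:noise} remain true on $A$. The proof of Theorem~\ref{thm:main}(b) and the Lipschitz property then give
\begin{equation}\label{eq:cal}
\|\hg(c_k)-g(c_k)\|_A\le CR\quad\text{for all }k .
\end{equation}
For $v\in[-1,1]^N$ we have $\E\exp(\|v\|^2/4-\|v\|_A^2)\le1$, because $(1+e^{-u})/2\le1-u/4$ on $[0,1]$. So, with probability at least $1-\delta$ over $A$, all pairs $k,l$ satisfy
\begin{equation}\label{eq:split}
\|c_k-c_l\|^2\le4\|c_k-c_l\|_A^2+4\log(K^2/\delta).
\end{equation}

Consider a new event $Y'$ with profile $z$, and fix $l$ with $\|c_l-z\|\le51\rho$. Let $\zeta$ be the maximum of $0$ and of the components of $Y'-g(z)$ along the nonzero vectors $\hg(c_k)-\hg(c_l)$, all restricted to $A$. Put $\beta_k=\|\hg(c_k)-g(z)\|_A$. Expanding the squares in the definition of $\widehat k$ gives
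\[
\beta_{\widehat k}^2\le\beta_l^2+2\zeta(\beta_{\widehat k}+\beta_l),
\]
and so $\beta_{\widehat k}\le\beta_l+2\zeta\le CR+2\zeta$. By \eqref{eq:cal} and the lower bound on the slopes, $\|c_{\widehat k}-c_l\|_A\le C(R+\zeta)$. Then \eqref{eq:split} yields
\[
\|c_{\widehat k}-z\|^2\le C\big(R^2+\zeta^2+\log(1/\delta)\big).
\]

Given $A$ and the earlier streams, Hoeffding's inequality gives $\Prob(\zeta>u)\le Ke^{-2u^2}$, and hence $\E e^{\zeta^2}\le1+K$. By the inequalities of Jensen and Markov, the average of $\zeta^2$ over the $m$ events is at most $\log((1+K)/\delta)$ with probability at least $1-\delta$. Adding the bounds for $A$ and for its complement proves \eqref{eq:band}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

In each part we build two scenarios whose observations have the same law. Each stream repeats a given list of profiles any number of times.

(a) Take $f,h,a,x,a'$ as in Definition~\ref{def:bump}. Choose a set $\cT\subseteq[a,a']$ of at most $\sqrt N+2$ points that contains $x$ and comes within $N^{-1/2}$ of every point of $[a,a']$. The training list is $(u\one)_{u\in\cT}$.

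The maps $f$ and $h$ send $[a,a']$ onto the same interval. For each $u\in\cT$ there are thus $u',u''\in[a,a']$ with $f(u')=h(u)$ and $h(u'')=f(u)$. In the first scenario, all responses are $f$ and the test list consists of the pairs $(u\one,u'\one)$. In the second, all responses are $h$ and the pairs are $(u''\one,u\one)$. In both, the mean vectors of a pair are $(f(u)\one,h(u)\one)$.

Every profile is within distance $1$ of some $u\one$ with $u\in\cT$, whose frequency in each stream is at least $1/(2|\cT|)\ge1/K$. So Assumption~\ref{as:support} holds. Take $p=x\one$ and $\varepsilon=|f(x)-h(x)|/2$. At each node, any estimate is wrong by at least $\varepsilon$ in one of the scenarios. It is therefore wrong at $N/2$ nodes or more in one of them, and the claim follows.

(b) Let $\Lambda=\lfloor\log_4(N/(2r^2))\rfloor\ge1$. Choose disjoint sets of nodes $S_1,\ldots,S_\Lambda$ with $|S_l|=\lfloor r^2\rfloor4^l$; these sizes sum to at most $N$. Put $\theta_j=1-2^{-l}$ on $S_l$, and $\theta_j=1$ elsewhere. We construct a closed loop
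\[
x_0=x_M=0,\qquad x_s=\theta\circ x_{s-1}+\xi_s,\qquad\|\xi_s\|\le r .
\]

For $l=\Lambda,\ldots,1$, in this order, make $2^l$ steps in which $\xi_s$ equals $2^{-l}$ on $S_l$ and $0$ elsewhere. Call the resulting vector $p$. All entries stay in $[0,1]$. At the end of its own phase, $S_l$ has entries $1-(1-2^{-l})^{2^l}\ge1-1/e$. Fewer than $2^l$ steps follow, and they multiply these entries by at least $1/4$. Hence $p^{(j)}\ge1/7$ on every $S_l$, and
\begin{equation}\label{eq:sep}
\|p-\theta\circ p\|^2\ge\Lambda\lfloor r^2\rfloor/49 .
\end{equation}

To close the loop, let each further $\xi_s$ move $\theta\circ x_{s-1}$ straight towards $0$ by a distance $\min(r,\|\theta\circ x_{s-1}\|)$. This reaches $0$ in at most $\sqrt N+1$ steps. So $M\le2^{\Lambda+1}+\sqrt N+1\le K$.

The training list is $(x_0,\ldots,x_{M-1})$. In the first scenario, the test list is the same and the packet loss is $\theta$. In the second, all nodes are healthy and the test list is $(\theta\circ x_s)_{s<M}$. The observations have the same law. Assumption~\ref{as:support} holds in both, because $\theta\circ x_{s-1}$ is within $r$ of $x_s$. By \eqref{eq:sep}, any estimate of $g(p)$ has squared error at least $\Lambda\lfloor r^2\rfloor/196$ in one of the scenarios. \qed

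\subsection{Proof of Theorem~\ref{thm:agg}}

We use the profiles $u\one$ with $u\in\cT=\{k/(2m):0\le k\le2m\}$. The expected counts of order $m$ are determined by the length of the stream and the first $m$ moments of the common reception probability.

Let $\nu$ be uniform on $\cT$, and let $\nu'$ be its image under $u\mapsto u/2$. Let $\ell_0,\ldots,\ell_m$ be the Lagrange polynomials of the points $k/(2m)$, $0\le k\le m$. On $[0,1]$,
\[
\sum_k|\ell_k|\le\sum_k\frac{(2m)^m}{k!\,(m-k)!}=\frac{(4m)^m}{m!}\le11^m .
\]
Let $\sigma$ be the signed measure with mass $\int\ell_k\,d(\nu-\nu')$ at $k/(2m)$. Its moments of orders $0,\ldots,m$ are those of $\nu-\nu'$. Its positive and negative parts $\sigma_\pm$ thus have a common mass $s\le11^m$. Moreover, $\nu+\sigma_-$ and $\nu'+\sigma_+$ have the same moments up to order $m$.

Let $\tilde\sigma$ be the image of $\sigma_+$ under $u\mapsto2u$, which is supported on $\cT$. Give the training stream the frequencies $\nu$, the healthy test stream $(\nu+\sigma_-)/(1+s)$, and the faulty one $(\nu+\tilde\sigma)/(1+s)$. Halving maps the last of these to $(\nu'+\sigma_+)/(1+s)$, so the moments agree. All frequencies are rational, so test streams of equal length realize them. Each frequency is at least $1/((2m+1)(1+11^m))\ge36^{-m}$. \qed

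\subsection{Proof of Theorem~\ref{thm:poly}}

We use the following result on list-decodable mean estimation \cite{dhpt}, which builds on \cite{kss}. Fix $\varepsilon>0$. There is a polynomial-time algorithm that receives $m_0=(N/\alpha)^{O_\varepsilon(1)}$ points of $\mathbb R^N$, of which a fraction at least $\alpha$ are independent draws from an $s$-subgaussian law and the others are arbitrary. With probability at least $2/3$, it returns a list containing a point within $O_\varepsilon(s\alpha^{-\varepsilon/2})$ of the mean of that law.

\inlinetitle{Lists}
Run this algorithm with $\alpha=1/(2K)$ on $O(\log K)$ batches of $m_0$ events, drawn with replacement from a stream. We may assume $m_0\ge20K$. For large $C_\varepsilon$, no event is drawn twice except with probability $0.01$. Up to this error, the draws are independent samples from the uniform mixture of the laws of the events.

Fix one of the at most $K$ centers in the proof of Lemma~\ref{lem:sets}. The draws whose mean vector is within $r$ of it follow an $O(r)$-subgaussian law, whose mean is also within $r$ of it. By Chernoff's bound they form a fraction at least $\alpha$ of a batch with probability at least $0.9$. So each batch locates this center with probability at least $1/2$.

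We merge the outputs into one list per stream, $\mathcal L_0$ and $\mathcal L_t$. By a union bound, the following holds with probability at least $0.95$, for a known $R=O_\varepsilon(rK^{\varepsilon/2})$ with $R\ge r$:
\[
\dist(p,\mathcal L_0)\le R,\quad\dist(\theta\circ p,\mathcal L_t)\le R\quad\text{for all }p\in\cP .
\]

\inlinetitle{Hulls}
For large $C_\varepsilon$, condition \eqref{eq:r} holds with $\delta=0.05$, so we may also assume \eqref{eq:noise}. Let $\cC$ be the convex hull of $\cP$, and let $\hC_0,\hC_t$ be the capped hulls. The vertices of $W$ are the uniform distributions on $\lceil n/K\rceil$ events. Hence \eqref{eq:noise} and Assumption~\ref{as:support} give
\[
d_H(\hC_0,\cC)\le5r,\qquad d_H(\hC_t,\theta\circ\cC)\le5r .
\]
Remove from each list the points farther than $6R$ from the capped hull of its stream. This preserves the property of the lists stated above. The remaining points are within $11R$ of $\cC$ and of $\theta\circ\cC$, respectively.

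\inlinetitle{The program}
Find $a\in[0,1]^N$ and $b\in[0,\Gamma]^N$ with $a_jb_j\ge1$ for all $j$, and
\begin{align*}
\dist(a\circ x,\hC_t)&\le17R&&\text{for all }x\in\mathcal L_0,\\
\dist(b\circ y,\hC_0)&\le17\Gamma R&&\text{for all }y\in\mathcal L_t .
\end{align*}
This is a second-order cone program of polynomial size. The pair $(\theta,1/\theta)$ satisfies it with $16$ in place of $17$, so a solution can be found in polynomial time. We output $\widehat\theta=a$.

For $p\in\cP$, and then by convexity for all $p\in\cC$,
\[
\dist(a\circ p,\theta\circ\cC)\le23R,\qquad\dist(b\circ\theta\circ p,\cC)\le23\Gamma R .
\]
Apply case (i) of Lemma~\ref{lem:rigid} with $\mathcal A=\cC$ and $T=\lceil\sqrt N\rceil$. Do so once with $f_j(y)=a_jy$ and $h_j(y)=\theta_jy$, and once with $f_j(y)=b_j\theta_jy$ and $h_j(y)=y$. Entries of size at most $2/T$ contribute at most $4$ to a squared norm. Therefore
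\[
\|(a-\theta)_+\circ p\|^2+\|(b\circ\theta-\one)_+\circ p\|^2\le C\Gamma^2R^2\log(2+N).
\]
Finally, $a_jb_j\ge1$ and $a_j\le1$ give $\theta_j-a_j\le a_j(b_j\theta_j-1)\le(b_j\theta_j-1)_+$. The left side above is thus at least $\|(a-\theta)\circ p\|^2$. \qed

\subsection{Proof of Theorem~\ref{thm:fair}}

Let $Y_i$ be the fingerprints. Put $x_j=\theta_jv_j^*$ and $\ell(y)=\frac1N\sum_jy^{(j)}/x_j$. The optimality of $v^*$ gives $\sum_jq^{(j)}/v_j^*\le N$ for all $q\in\cZ$, so $\E\,\ell(Y_i)\le1$. Since $(\sqrt u-1)^2\le u-1-\log u$, the average in the theorem is at most
\begin{equation}\label{eq:fair}
\big(\ell(\widehat y)-1\big)+\frac\tau\lambda+\frac1N\sum_j\log\frac{x_j}{\widehat y^{(j)}+\tau}.
\end{equation}

The coefficients of $\ell$ are at most $1/(N\lambda)$, and $e^u-1\le u+u^2$ on $[0,1]$. Hence $\E e^{s(\ell(Y_i)-1)}\le e^{s^2/(N\lambda)}$ for $0<s\le N\lambda$. By convexity and the cap on the weights,
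\[
e^{s(\ell(\widehat y)-1)}\le\frac Kn\sum_ie^{s(\ell(Y_i)-1)} .
\]
Take expectations, use Jensen's inequality, and set $s=\sqrt{N\lambda\log K}$. This gives $\E\,\ell(\widehat y)-1\le2\sqrt{\log K/(N\lambda)}$.

Let $w$ attain $\Delta$, and put $y=\sum_iw_iY_i$. The last term of \eqref{eq:fair} does not decrease when $\widehat y$ is replaced by $y$. The function $u\mapsto\log(x_j/(u+\tau))$ is convex, at most $\log(1/\tau)$ at $0$, and negative from $x_j$ onwards. It is thus at most $(1-u/x_j)_+\log(1/\tau)$.

With $\mu_j=\E y^{(j)}$, the variance of $y^{(j)}$ is at most $K\mu_j/n$. Treating the cases $\mu_j\le x_j$ and $\mu_j>x_j$ separately, we get
\[
\E\Big(1-\frac{y^{(j)}}{x_j}\Big)_+\le\Big(1-\frac{\mu_j}{x_j}\Big)_++\frac{\E|y^{(j)}-\mu_j|}{\max(x_j,\mu_j)} .
\]
The first terms average to $\Delta$ over the nodes, and each second term is at most $\sqrt{K/(n\lambda)}$. \qed

\begin{thebibliography}{99}

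\bibitem{lebars}
B.~Le~Bars and A.~Kalogeratos, ``A probabilistic framework to node-level anomaly detection in communication networks,'' in \emph{Proc. IEEE INFOCOM}, 2019, arXiv:1902.04521.

\bibitem{brook}
D.~Brook, ``On the distinction between the conditional probability and the joint probability approaches in the specification of nearest-neighbour systems,'' \emph{Biometrika}, vol.~51, pp. 481--483, 1964.

\bibitem{heard}
N.~Heard, D.~Weston, K.~Platanioti, and D.~Hand, ``Bayesian anomaly detection methods for social networks,'' \emph{Annals of Applied Statistics}, vol.~4, no.~2, pp. 645--662, 2010.

\bibitem{priebe}
C.~E. Priebe, J.~M. Conroy, D.~J. Marchette, and Y.~Park, ``Scan statistics on {E}nron graphs,'' \emph{Computational \& Mathematical Organization Theory}, vol.~11, no.~3, pp. 229--247, 2005.

\bibitem{kulinski}
S.~Kulinski, S.~Bagchi, and D.~I. Inouye, ``Feature shift detection: Localizing which features have shifted via conditional distribution tests,'' in \emph{Advances in Neural Information Processing Systems}, 2020.

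\bibitem{mardani}
M.~Mardani, G.~Mateos, and G.~B. Giannakis, ``Recovery of low-rank plus compressed sparse matrices with application to unveiling traffic anomalies,'' \emph{IEEE Trans. on Information Theory}, vol.~59, no.~8, 2013.

\bibitem{wang}
J.~Wang, Q.~Zhao, T.~Hastie, and A.~B. Owen, ``Confounder adjustment in multiple hypothesis testing,'' \emph{Annals of Statistics}, vol.~45, no.~5, 2017.

\bibitem{wallin}
G.~Wallin and Q.~Huang, ``Differential item functioning: Methodological advances in detection, identification, and interpretation,'' \emph{preprint arXiv:2611.31696}, 2026.

\bibitem{balzano}
L.~Balzano and R.~Nowak, ``Blind calibration of sensor networks,'' in \emph{Proc. Intern. Conf. on Information Processing in Sensor Networks}, 2007.

\bibitem{caceres}
R.~C\'aceres, N.~G. Duffield, J.~Horowitz, and D.~Towsley, ``Multicast-based inference of network-internal loss characteristics,'' \emph{IEEE Trans. on Information Theory}, vol.~45, no.~7, 1999.

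\bibitem{zhang}
K.~Zhang, B.~Sch\"olkopf, K.~Muandet, and Z.~Wang, ``Domain adaptation under target and conditional shift,'' in \emph{Proc. Intern. Conf. on Machine Learning}, 2013.

\bibitem{forsyth}
D.~A. Forsyth, ``A novel algorithm for color constancy,'' \emph{Intern. J. of Computer Vision}, vol.~5, no.~1, 1990.

\bibitem{tong}
S.~Tong, T.~Garipov, Y.~Zhang, S.~Chang, and T.~Jaakkola, ``Adversarial support alignment,'' in \emph{Proc. Intern. Conf. on Learning Representations}, 2022.

\bibitem{scv}
J.~Steinhardt, M.~Charikar, and G.~Valiant, ``Resilience: A criterion for learning in the presence of arbitrary outliers,'' in \emph{Proc. Innovations in Theoretical Computer Science}, 2018.

\bibitem{km}
G.~Koshevoy and K.~Mosler, ``Zonoid trimming for multivariate distributions,'' \emph{Annals of Statistics}, vol.~25, no.~5, 1997.

\bibitem{bowen}
R.~Bowen, \emph{Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms}. Springer, 1975.

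\bibitem{kss}
P.~K. Kothari, J.~Steinhardt, and D.~Steurer, ``Robust moment estimation and improved clustering via sum of squares,'' in \emph{Proc. ACM Symp. on Theory of Computing}, 2018.

\bibitem{dhpt}
I.~Diakonikolas, S.~B. Hopkins, A.~Pensia, and S.~Tiegel, ``{SoS} certifiability of subgaussian distributions and its algorithmic applications,'' in \emph{Proc. ACM Symp. on Theory of Computing}, 2025.

\bibitem{nash}
J.~F. Nash, ``The bargaining problem,'' \emph{Econometrica}, vol.~18, no.~2, pp. 155--162, 1950.

\bibitem{kelly}
F.~Kelly, ``Charging and rate control for elastic traffic,'' \emph{European Trans. on Telecommunications}, vol.~8, no.~1, pp. 33--37, 1997.

\bibitem{hoeffding}
W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. of the American Statistical Association}, vol.~58, no. 301, pp. 13--30, 1963.

\end{thebibliography}
\end{document}
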